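# A Short Proof of Universal Instance-Optimality for Private Statistical Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi, Duchi, Haque, Li and Ruan (2024) showed that the local minimax risk of differentially private estimation is governed by the modulus of continuity of a clipped divergence $D_\varepsilon$. The modulus is a lower bound on the risk, and their T-mechanism attains it up to logarithmic factors. We give a short, self-contained proof of both statements. Maximizing a concave function of one variable gives a variational inequality for $D_\varepsilon$, and induction on the sample size turns it into a change-of-measure inequality. That inequality proves the lower bound. It also reduces the analysis of the T-mechanism to one exponential moment in the well-specified model. The resulting upper bound is somewhat stronger than the original, as it measures misspecification in $D_\varepsilon$ rather than total variation.

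## 1. Introduction

Suppose we observe $n$ samples from an unknown distribution $P\in\mathcal P$ and must release an $\varepsilon$-differentially private estimate of a real parameter $\theta(P)$. The worst-case risk over $\mathcal P$ says little about the easier members of the family. The local minimax risk (Cai and Low, 2015) is a finer benchmark, which compares each $P$ with its hardest single alternative.

McMillan et al. (2022) studied this benchmark under privacy and attained it for one-parameter exponential families. Asi et al. (2024), henceforth ADHLR, treated general families. Their main result identifies the optimal rate as a local modulus of continuity. It consists of a lower bound (their Theorem 6) and a nearly matching guarantee for the T-mechanism (their Theorem 13, extended to infinite families in their Proposition 16).

The two halves have separate proofs. The lower bound invokes the private testing theorem of Canonne et al. (2019), which is proved by decomposing the two distributions into mixtures at an implicitly defined threshold and coupling the samples. Three further lemmas compare the resulting quantity with $D_\varepsilon$. The upper bound combines total variation perturbation estimates, Bernstein's inequality, and separate concentration arguments for good and bad candidates.

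Jacobsen et al. (2026) offer another route to two-point lower bounds. They bound the KL divergence between the outputs of a private mechanism, with the sharp constant, using an implicitly normalized intermediate distribution, a coupling, the chain rule and group privacy. To obtain the ADHLR lower bound this way, one must still compare their rate with $D_\varepsilon$ and pass from KL divergence to risk. Their results concern two hypotheses and do not give the upper bound.

In this paper we derive both halves from one inequality. We construct no coupling or auxiliary distribution, use no divergence other than $D_\varepsilon$, and invoke no testing or concentration theorem. Beyond one-variable calculus, the proof needs only Fubini's theorem, the Cauchy–Schwarz inequality and a union bound.

### 1.1. Our contributions

Write $Pf=\int f\,dP$, and let $[t]_a^b$ be the point of $[a,b]$ nearest to $t$. For distributions $P,Q$ with densities $p,q$, the clipped log likelihood ratio and the ADHLR divergence are

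$$
\ell_{Q,P}:=\Big[\log\frac qp\Big]_{-\varepsilon}^{\varepsilon},
\qquad
D_\varepsilon(P,Q):=Q\ell_{Q,P}-P\ell_{Q,P}.
$$

The associated local modulus is

$$
\omega_\varepsilon(\delta,P;\mathcal P):=\sup\{|\theta(Q)-\theta(P)| : Q\in\mathcal P,\ D_\varepsilon(P,Q)\le\delta\}.
$$

**Instance-specific lower bound (Section 2).** If changing one sample changes a function $\phi\ge0$ by a factor of at most $e^\varepsilon$, we show that

$$
Q^n\phi\le e^{2nD_\varepsilon(P,Q)}\,(P^n\phi^2)^{1/2}.
$$

Applying this to the truncated loss of an estimator gives Theorem 6 of ADHLR, including its constant $1/6$.

**Instance-optimality of the T-mechanism (Section 3).** The same inequality replaces the sampling distribution by its nearest candidate, after which one exponential moment bounds the probability of each output. This gives an oracle inequality in $D_\varepsilon$, from which Theorem 13 and Proposition 16 of ADHLR follow. One constant in their mechanism needs correcting: for $\varepsilon$-privacy we replace the factor $1/2$ in its exponent by $1/8$. Our accuracy proof covers both values.

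**Implication for multiple hypothesis selection (Section 3.3).** As a by-product, we determine the private sample complexity of selection from any finite family, up to constants. This answers a question of ADHLR about the factor $\log m$ for $m$ hypotheses.

We do not revisit their secondary results on the total variation mechanism, super-efficiency or robust estimation.

### 1.2. Problem Setting

Throughout, $0<\varepsilon\le1$, all functions are measurable, and $\mathcal S=(S_1,\dots,S_n)\in\mathbb S^n$ is the dataset. Two datasets are *neighbors* if they differ in at most one sample.

**Definition 1 (Differential privacy; Dwork et al., 2006).** An algorithm $\mathcal A$ is *$\varepsilon$-DP* if $\Pr(\mathcal A(\mathcal S)\in E)\le e^\varepsilon\Pr(\mathcal A(\mathcal S')\in E)$ for every event $E$ and all neighbors $\mathcal S,\mathcal S'$. We write $\mathcal A_\varepsilon$ for the class of $\varepsilon$-DP estimators.

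**Definition 2 (Minimax risks).** With $\mathsf{Err}(\mathcal A,P)=\mathbb E_{\mathcal A,\,\mathcal S\sim P^n}|\mathcal A(\mathcal S)-\theta(P)|$, the global and local minimax risks are

$$
\begin{aligned}
\mathfrak M_n(\mathcal P,\mathcal A_\varepsilon)&=\inf_{\mathcal A\in\mathcal A_\varepsilon}\ \sup_{P\in\mathcal P}\mathsf{Err}(\mathcal A,P),\\
\mathfrak M_n^{\rm loc}(P_0;\mathcal P,\mathcal A_\varepsilon)&=\sup_{P_1\in\mathcal P}\ \inf_{\mathcal A\in\mathcal A_\varepsilon}\ \max_{P\in\{P_0,P_1\}}\mathsf{Err}(\mathcal A,P).
\end{aligned}
$$

**Definition 3 (Stability).** A function $\phi:\mathbb S^n\to[0,\infty)$ is *stable* if $\phi(\mathcal S)\le e^\varepsilon\phi(\mathcal S')$ for all neighbors $\mathcal S,\mathcal S'$.

If $\mathcal A$ is $\varepsilon$-DP and $0\le u\le1$, then $\mathcal S\mapsto\mathbb E_{\mathcal A}\,u(\mathcal A(\mathcal S))=\int_0^1\Pr(u(\mathcal A(\mathcal S))>t)\,dt$ is stable.

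### 1.3. Preliminaries

**Conventions.** Densities are taken with respect to any common dominating measure. We set $\log(0/0)=0$, and $\log(a/0)=+\infty$ and $\log(0/a)=-\infty$ for $a>0$. Then $\ell_{P,Q}=-\ell_{Q,P}$, so $D_\varepsilon$ is symmetric. The integrand $(q-p)\ell_{Q,P}$ is positive wherever $p\ne q$ and is at most $\varepsilon|q-p|$. Hence

$$
0\le D_\varepsilon(P,Q)\le2\varepsilon\|P-Q\|_{\rm TV}, \tag{1}
$$

and $D_\varepsilon(P,Q)>0$ when $P\ne Q$. We also use

$$
t+t^2/3\ \le\ e^t-1\ \le\ t+t^2\qquad(|t|\le1). \tag{2}
$$

This holds because $(e^t-1-t)/t^2=\int_0^1(1-s)e^{st}\,ds$ increases from $1/e$ to $e-2$ on $[-1,1]$.

**Origins of the ingredients.** Clipped likelihood ratios go back to Huber (1965). The divergence $D_\varepsilon$ and the T-mechanism are due to ADHLR, who build on Birgé (2006) and McSherry and Talwar (2007). Lemma 5 restricts the standard formula $D_{\rm KL}(Q\|P)=\sup_h\{Qh-P(e^h-1)\}$ (see Nguyen et al., 2010) to bounded $h$. Birrell et al. (2022) study such restrictions in general.

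Lemma 6 is a private version of the Cauchy–Schwarz change of measure of Brown and Low (1996), and its induction is the usual tensorization argument. It has two close relatives. One is the $\chi^2$ bound in Theorem 35 of ADHLR, which they derive from the mixture decomposition and use for super-efficiency. The other is the sequential bound in Theorem 3.1 of Jacobsen et al. (2026), who use a potential function to analyze a private mechanism pointwise.

Up to constants, inequality (4) and Lemma 8 appear in ADHLR (in the proof of their Lemma 40, and as their Lemma 27). Here both follow from Lemma 5. Exponential moments of pairwise test statistics are a familiar tool for robust posteriors (Baraud and Birgé, 2020; Baraud, 2021). The proofs below assume none of these results.

## 2. Local Minimax Lower Bounds

We begin with the lower bound, which is Theorem 6 of ADHLR with the explicit constant $C=1/3$.

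**Theorem 4.** *For every $P_0\in\mathcal P$,*

$$
\mathfrak M_n^{\rm loc}(P_0;\mathcal P,\mathcal A_\varepsilon)\ge\frac16\,\omega_\varepsilon\Big(\frac1{3n},P_0;\mathcal P\Big).
$$

*Consequently, $\mathfrak M_n(\mathcal P,\mathcal A_\varepsilon)\ge\frac16\sup_{P_0\in\mathcal P}\omega_\varepsilon\big(\frac1{3n},P_0;\mathcal P\big)$.*

The proof starts from the fact that clipping solves a constrained maximization problem.

**Lemma 5 (Variational inequality).** *For all distributions $P,Q$ and all $h:\mathbb S\to[-\varepsilon,\varepsilon]$,*

$$
Qh-Ph-Ph^2\ \le\ D_\varepsilon(P,Q)-\tfrac13P\ell_{Q,P}^2\ \le\ D_\varepsilon(P,Q). \tag{3}
$$

**Proof.** Let $\ell=\ell_{Q,P}$. At each point of $\mathbb S$, the concave function $t\mapsto qt-p(e^t-1)$ has derivative $q-pe^t$, so $t=\ell$ maximizes it over $[-\varepsilon,\varepsilon]$. Together with (2), this gives

$$
qh-p(h+h^2)\ \le\ qh-p(e^h-1)\ \le\ q\ell-p(e^\ell-1)\ \le\ (q-p)\ell-\tfrac13p\ell^2.
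$$

Integrating proves the claim. ∎

Taking $h=0$, and then exchanging $P$ and $Q$, we obtain

$$
\max\{P\ell_{Q,P}^2,\ Q\ell_{Q,P}^2\}\le3D_\varepsilon(P,Q). \tag{4}
$$

**Lemma 6 (Change of measure).** *For all distributions $P,Q$ and every stable $\phi$ on $\mathbb S^n$,*

$$
Q^n\phi\le e^{2nD_\varepsilon(P,Q)}\,(P^n\phi^2)^{1/2}.
$$

**Proof.** Write $D=D_\varepsilon(P,Q)$. A stable function is either identically zero or bounded between positive constants, and we may assume the latter.

For $n=1$, rescale so that $P\phi^2=1$. Then $\inf\phi\le1$, so $0\le\phi\le e^\varepsilon\le1+2\varepsilon$. Likewise $\sup\phi\ge1$, so $\phi\ge e^{-\varepsilon}\ge1-\varepsilon$. Thus $h=(\phi-1)/2$ satisfies $|h|\le\varepsilon$, and

$$
Ph+Ph^2=\tfrac14P(\phi^2-1)=0.
$$

Lemma 5 gives $Qh\le D$, that is, $Q\phi\le1+2D\le e^{2D}$.

For $n>1$, define $g(s)=\big(\int\phi(s,x)^2\,dP(x)\big)^{1/2}$ for $s\in\mathbb S^{n-1}$. This function is stable. Apply the case $n=1$ to each $\phi(s,\cdot)$, and then the induction hypothesis to $g$:

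$$
Q^n\phi\le e^{2D}\,Q^{n-1}g\le e^{2nD}(P^{n-1}g^2)^{1/2}=e^{2nD}(P^n\phi^2)^{1/2}.\qquad∎
$$

**Proof of Theorem 4.** Take $P_1\in\mathcal P$ with $D_\varepsilon(P_0,P_1)\le1/(3n)$ and $d=|\theta(P_1)-\theta(P_0)|>0$. Suppose some $\mathcal A\in\mathcal A_\varepsilon$ has error at most $d/6$ under both $P_0$ and $P_1$. The function

$$
\phi(\mathcal S)=\mathbb E_{\mathcal A}\min\{1,\ |\mathcal A(\mathcal S)-\theta(P_0)|/d\}
$$

is stable, and $P_0^n\phi^2\le P_0^n\phi\le1/6$. The triangle inequality gives $1-\phi(\mathcal S)\le\mathbb E_{\mathcal A}|\mathcal A(\mathcal S)-\theta(P_1)|/d$, so $P_1^n\phi\ge5/6$. Lemma 6 now yields $25/36\le e^{4/3}/6$, which is false because $e^{4/3}<4$.

Taking the supremum over $P_1$ proves the local bound. The global bound follows because $\mathfrak M_n\ge\mathfrak M_n^{\rm loc}$ at every $P_0$. ∎

## 3. Private T-Mechanism

We now turn to the upper bound. We treat a finite set of candidates in Section 3.1, pass to general families in Section 3.2, and discuss hypothesis selection in Section 3.3.

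### 3.1. Private estimation for finite families

Let $\mathcal M\subset\mathcal P$ consist of $m$ candidates, and fix a density for each with respect to a common measure. For $Q,R\in\mathcal M$, define

$$
\psi_{R,Q}=2\ell_{R,Q}-R\ell_{R,Q}-Q\ell_{R,Q},
\qquad
\Psi_{R,Q}(\mathcal S)=\sum_{i=1}^n\psi_{R,Q}(S_i),
\qquad
T_Q=\max_{R\in\mathcal M}\Psi_{R,Q}.
$$

Since $\Psi_{R,Q}=-\Psi_{Q,R}$, the score $T_Q$ equals $n\cdot\mathsf{dist}_\varepsilon^{\mathcal M}(Q;\mathcal S)$ in the notation of ADHLR. The T-mechanism with parameter $\lambda>0$ returns $\hat P=Q$ with probability

$$
\pi_Q(\mathcal S)=\frac{e^{-\lambda T_Q(\mathcal S)}}{\sum_{R\in\mathcal M}e^{-\lambda T_R(\mathcal S)}}. \tag{M.1}
$$

ADHLR state the mechanism with $\lambda=1/2$. That choice is $4\varepsilon$-DP, but need not be $\varepsilon$-DP (Appendix A.1).

**Theorem 7.** *The mechanism (M.1) is $8\lambda\varepsilon$-DP, and in particular $\varepsilon$-DP for $\lambda=1/8$. Let $\lambda\ge1/8$ and $\beta\in(0,1)$, and let $P$ be any distribution on $\mathbb S$. Given $\mathcal S\sim P^n$, with probability at least $1-\beta$,*

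$$
D_\varepsilon(\hat P,P)\le r:=10^4\Big(\min_{P_0\in\mathcal M}D_\varepsilon(P,P_0)+\frac{\log(m/\beta)}n\Big).
$$

*On this event, $|\theta(\hat P)-\theta(P)|\le\omega_\varepsilon(r,P;\mathcal P)$ whenever $\theta(P)$ is defined.*

We will show that $\hat P$ is close to the best candidate $P_0$. To return from $P_0$ to $P$, we use one more consequence of Lemma 5.

**Lemma 8 (Weak triangle inequality).** *For all distributions $P,Q,R$,*

$$
D_\varepsilon(P,Q)\le24\,\big(D_\varepsilon(P,R)+D_\varepsilon(Q,R)\big).
$$

**Proof.** Let $\ell=\ell_{Q,P}$. Apply (3) to the pair $(P,R)$ with $h=\ell/12$, and to the pair $(Q,R)$ with $h=-\ell/12$. On adding the two inequalities, the terms $R\ell$ cancel and we get

$$
\frac{D_\varepsilon(P,Q)}{12}-\frac{P\ell^2+Q\ell^2}{144}\le D_\varepsilon(P,R)+D_\varepsilon(Q,R).
$$

By (4), the left side is at least $D_\varepsilon(P,Q)/24$. ∎

**Proof of Theorem 7.** Changing one sample changes each $\Psi_{R,Q}$, and hence each $T_Q$, by at most $4\varepsilon$. The numerator and denominator of (M.1) therefore each change by a factor of at most $e^{4\lambda\varepsilon}$. This proves privacy.

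For accuracy, let $P_0\in\mathcal M$ attain the minimum. Write

$$
\delta=D_\varepsilon(P,P_0),\qquad D_R=D_\varepsilon(R,P_0),\qquad L_R=e^{\Psi_{R,P_0}/24}.
$$

With $\ell=\ell_{R,P_0}$, we have $\psi_{R,P_0}/24=(\ell-P_0\ell)/12-D_R/24$. By (2) and (4),

$$
P_0e^{\ell/12}\le1+\frac{P_0\ell}{12}+\frac{P_0\ell^2}{144}\le\exp\Big(\frac{P_0\ell}{12}+\frac{D_R}{48}\Big).
$$

Independence then gives

$$
P_0^nL_R\le e^{-nD_R/48}\qquad\text{for all }R\in\mathcal M. \tag{5}
$$

Fix $Q\in\mathcal M$ and let $\phi=e^{(T_{P_0}-T_Q)/96}$. This function is stable by the sensitivity bound above. Since $\lambda\ge1/96$,

$$
\pi_Q\le\min\{1,\ e^{\lambda(T_{P_0}-T_Q)}\}\le\phi.
$$

Moreover, $T_{P_0}=\max_R\Psi_{R,P_0}$ and $-T_Q\le-\Psi_{P_0,Q}=\Psi_{Q,P_0}$, so $\phi^4\le L_Q\sum_RL_R$. Using Lemma 6, Cauchy–Schwarz and (5) in turn,

$$
\begin{aligned}
\Pr(\hat P=Q)\le P^n\phi
&\le e^{2n\delta}(P_0^n\phi^2)^{1/2}\\
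&\le e^{2n\delta}\Big(P_0^nL_Q\cdot\sum_{R\in\mathcal M}P_0^nL_R\Big)^{1/4}\\
&\le e^{2n\delta-nD_Q/192}\Big(\sum_{R\in\mathcal M}e^{-nD_R/48}\Big)^{1/4}.
\end{aligned}
\tag{6}
$$

The last sum is at most $m$. If $D_Q>384\delta+240\log(m/\beta)/n$, the right side of (6) is therefore at most $m^{1/4}(\beta/m)^{5/4}\le\beta/m$. By a union bound, with probability at least $1-\beta$ the mechanism returns no such $Q$. On that event, Lemma 8 gives

$$
D_\varepsilon(\hat P,P)\le24\Big(385\delta+\frac{240\log(m/\beta)}n\Big)\le r.
$$

Since $\hat P\in\mathcal P$, the bound on $|\theta(\hat P)-\theta(P)|$ follows from the definition of $\omega_\varepsilon$. ∎

### 3.2. Private estimation for general families

Bounding the approximation term by total variation recovers the statements of ADHLR. We have not optimized the constants.

**Corollary 9.** *Let $\beta\in(0,1)$ and $m/\beta\ge2$. Suppose that $\|P-P_0\|_{\rm TV}\le\eta$ for some $P_0\in\mathcal M$, and that $\log(9m/\beta)>6\varepsilon\eta n$. The mechanism (M.1) with $\lambda=1/8$ is $\varepsilon$-DP and, given $\mathcal S\sim P^n$, satisfies with probability at least $1-\beta$*

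$$
|\theta(\hat P)-\theta(P)|\le\omega_\varepsilon\Big(\frac{3\cdot10^4\log(m/\beta)}n,\ P;\ \mathcal P\Big).
$$

**Proof.** By (1), $nD_\varepsilon(P,P_0)\le2\varepsilon\eta n<\frac13\log(9m/\beta)\le2\log(m/\beta)$. Apply Theorem 7. ∎

With $\mathcal M=\mathcal P$, this is Theorem 13 of ADHLR. The condition $m/\beta\ge2$ excludes only a single candidate with $\beta>1/2$. Some such condition is implicit in their statement: for $m=1$ its radius tends to zero as $\beta\to1$, even when $P\ne P_0$. Theorem 7 covers this case too.

For an infinite family, let $\mathcal M\subset\mathcal P$ be a finite $\eta$-cover in total variation, with $\eta\le1/(3n\varepsilon)$. Then $6\varepsilon\eta n\le2<\log9$, so the corollary applies to every $P\in\mathcal P$. This gives their Proposition 16, which asks for a finer cover with $\eta$ of order $n^{-2}$. Together with Theorem 4, it completes the proof of their main result.

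### 3.3. Implications to multiple hypothesis selection

Suppose the data come from one of $m\ge2$ distinct distributions $P_1,\dots,P_m$, and let $\Delta$ be the smallest pairwise divergence. ADHLR show that on the order of $\log(m)/\Delta$ samples suffice to identify the true distribution privately. They ask for a lower bound containing $\log m$.

The inequalities above determine the sample complexity for every family. Define

$$
Z(t)=\max_i\sum_{j\ne i}e^{-tD_\varepsilon(P_i,P_j)},
\qquad
N=\min\{k\in\mathbb N:Z(k)\le1/2\}.
$$

**Proposition 10.** *Let $n^\star$ be the least sample size at which some $\varepsilon$-DP algorithm identifies each $P_i$ with probability at least $5/6$. Then $N/4\le n^\star\le576N$.*

The proof is in Appendix A.2. If all pairwise divergences lie in $[\Delta,K\Delta]$, then

$$
\frac{\log(2m-2)}{K\Delta}\le N\le\Big\lceil\frac{\log(2m-2)}\Delta\Big\rceil.
$$

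The factor $\log m$ is therefore necessary whenever the pairwise divergences are comparable.

## Appendix A. Missing proofs and details for Section 3

The proofs of Theorems 4 and 7 do not depend on this appendix.

### A.1. The constant in the T-mechanism

Let $\mathcal M=\{Q_0,Q_1\}$, where $Q_a$ is the point mass at $a\in\{0,1\}$. Take $n=2$ and $\lambda=1/2$. On the dataset $(0,1)$ both scores vanish, so $\pi_{Q_1}=1/2$. On its neighbor $(0,0)$ we have $T_{Q_0}=0$ and $T_{Q_1}=4\varepsilon$, so $\pi_{Q_1}=1/(1+e^{2\varepsilon})$. The ratio of these probabilities is $(1+e^{2\varepsilon})/2>e^\varepsilon$. Hence $\lambda=1/2$ does not give $\varepsilon$-DP.

### A.2. Proof of Proposition 10

Suppose an $\varepsilon$-DP algorithm succeeds with $n$ samples, and let $\phi_j(\mathcal S)$ be the probability that it returns $P_j$ on input $\mathcal S$. These functions are stable and sum to one. Since $P_j^n\phi_j\ge5/6$, Lemma 6 gives, for all $i$ and $j$,

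$$
\tfrac{25}{36}\,e^{-4nD_\varepsilon(P_i,P_j)}\le P_i^n\phi_j^2\le P_i^n\phi_j.
$$

Summing over $j$ and maximizing over $i$ yields $1+Z(4n)\le36/25$. Thus $Z(4n)<1/2$, and $N\le4n$.

Conversely, let $n=576N$. Then

$$
Z(n/48)\le Z(n/192)=Z(3N)\le Z(N)^3\le1/8.
$$

Run (M.1) over $\{P_1,\dots,P_m\}$ with $\lambda=1/8$, and apply (6) with $P=P_0=P_i$. Summing over $Q\ne P_i$ bounds the error probability by $\frac18(1+\frac18)^{1/4}<\frac16$. ∎
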